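# Sharp constants for online linear regression on ℓ¹-balls

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online linear regression with the square loss on individual sequences, against an $\ell^1$-ball of radius $U$ in $\mathbb R^d$, with inputs bounded by $X$ and observations bounded by $Y$. Gerchinovitz and Yu showed that the minimax regret over $T$ rounds changes regime when $\kappa=\sqrt TUX/(2dY)$ crosses $1$. We find its exact first-order asymptotics on both sides. It is $2UXY\sqrt{2TL}$ when $\kappa\to0$, where $L=\ln\min\{d,1/(2\kappa)\}$. It is $2Y^2[(d-1)\ln\kappa+\ln\min\{\kappa,\sqrt T\}]$ when $\kappa\to\infty$, which reveals a second transition at $\kappa\approx\sqrt T$. When $\kappa$ has a finite positive limit, we determine the minimax regret within a factor $5/4$ of an explicit profile $dY^2\Phi(\kappa)$. This profile is exact if the Gram matrix of the inputs is announced in advance.

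## 1. Introduction

Competing with the best linear predictor in an $\ell^1$-ball is the online form of convex aggregation. Gerchinovitz and Yu [1] identified the quantity that governs the difficulty of this task. Their upper and lower bounds differ by large constants and by logarithmic factors. This paper computes the minimax regret up to a factor $1+o(1)$ in both of their regimes.

### 1.1. Setting

In round $t=1,\dots,T$, a forecaster sees $x_t\in\mathbb R^d$, predicts $\hat y_t\in\mathbb R$, and then sees $y_t$. The minimax regret is
$$
R=\inf_{\text{forecasters}}\ \sup_{\|x_t\|_\infty\le X,\ |y_t|\le Y}\Big\{\sum_{t=1}^T(y_t-\hat y_t)^2-\min_{\|u\|_1\le U}\sum_{t=1}^T(y_t-u\cdot x_t)^2\Big\}.
$$
Put
$$
r=\frac{\sqrt T\,UX}{Y},\qquad \kappa=\frac r{2d},\qquad L=\ln\frac{d}{\max\{1,r\}} .
$$
Let $Z$ be a standard Gaussian variable with density $\varphi$, and define
$$
c(\lambda)=1+\frac2\lambda\,\mathbb E(Z-\lambda)_+,\qquad \Phi(\kappa)=2\min_{\lambda>0}\{2\kappa\lambda+\ln c(\lambda)\}.
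$$

Asymptotic statements refer to arbitrary sequences of parameters $(d,T,U,X,Y)$, with $d\ge2$ and $T\to\infty$, in one of three regimes. Each regime has a benchmark $R^*$.

| Regime | Conditions | $R^*$ |
|---|---|---|
| (i) | $\kappa\to0$, $d\to\infty$, $(1+UX/Y)^2L=o(T)$ | $2UXY\sqrt{2TL}$ |
| (ii) | $\kappa\to\kappa_0\in(0,\infty)$, $d\to\infty$, $d=o(T)$ | $dY^2\Phi(\kappa)$ |
| (iii) | $\kappa\to\infty$, $d\ln\kappa=o(T)$ | $2Y^2[(d-1)\ln\kappa+\ln\min\{\kappa,\sqrt T\}]$ |

The $o(T)$ conditions say that $R^*$ is negligible compared with the trivial bound $TY^2$. In regime (i) they also require $L=o(T)$.

### 1.2. Contributions and related works

Our main result (Section 2) is that
$$
\boxed{\ \frac R{R^*}\to1\ \text{ in regimes (i) and (iii)},\qquad 1-o(1)\le \frac R{R^*}\le\frac54\ \text{ in regime (ii).}\ }\tag{1}
$$
For example, let $UX=Y$ and $d\sim T^a$. Then $R\sim(1-2a)\,dY^2\ln T$ if $0<a<1/2$, and $R\sim2Y^2\sqrt{(2a-1)T\ln T}$ if $a>1/2$.

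In comparison, Theorem 1 and Corollary 1 of [1] give the upper bound $26\,UXY\sqrt{T\ln(1+1/\kappa)}$ for $\sqrt{\ln d}/d\lesssim\kappa\le1$, and $32\,dY^2(1+\ln(1+2\kappa))$ for $\kappa>1$. The lower bound of [1] loses a factor $\ln d$ and does not grow with $\kappa>1$. It also holds only for a specially chosen triple $(T,U,X)$; prescribed parameters were left open there.

Rakhlin and Sridharan [2] later obtained rates for general classes, and Mayo, Hadiji and van Erven [3] treated Euclidean balls, in both cases without sharp constants. The sharp term $dY^2\ln T$ is known for fixed dimension [4, 5]. For logistic regression on $\ell^1$-balls, Shamir [6] has upper and lower bounds that differ by roughly $\frac d2\ln d$.

The closest work on constants in high dimension is by Miyaguchi and Yamanishi [7]. They treat smooth logarithmic losses in the analogue of regime (i) and come within a factor two of the minimax regret. Our prior is a modification of their spike-and-tails prior. Their Euclidean smoothness assumption would here involve the largest eigenvalue of the Gram matrix, which can be $d$ times its diagonal entries. We avoid this loss by a variational argument with product measures, in the manner of [6, 8, 9], using exponential tilts of the prior.

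Regime (iii) contains a second transition. For fixed $d\ge2$, $UX\ge Y$ and $\ln(UX/Y)=o(T)$, statement (1) reads
$$
R\sim Y^2\big[d\ln T+2(d-1)\ln(UX/Y)\big].
$$
Thus a large radius is paid for in only $d-1$ directions. Chen, Qian, Rakhlin and Zhivotovskiy [10] proved that for $U=\infty$ the regret is logarithmic when $d=1$ and linear when $d\ge2$. The formula above gives the exact speed of this blow-up.

Our second result (Section 3) is that $dY^2\Phi(\kappa)$ is the exact asymptotic value in regime (ii) when the forecaster is told $\sum_tx_tx_t^\top$ beforehand. The function $c$ is a penalized Shtarkov integral [11]. Gaussian integrals of this kind are studied in [7] and by Mourtada [12].

We do not determine the constant in regime (ii) for the fully online game, and we make no claim of computational efficiency.

Section 2 contains the upper and lower bounds, Section 3 treats a known Gram matrix, and Section 4 treats an unknown radius. The longer proofs, the lemmas and the quoted tools (T1)–(T5) are in the appendices.

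## 2. Optimal constants

In all proofs we rescale so that $Y=1$ and $\|x_t\|_\infty\le T^{-1/2}$. The comparators are then the vectors $\theta$ with $\|\theta\|_1\le r$. Write
$$
S=\sum_ty_tx_t,\quad G=\sum_tx_tx_t^\top,\quad Q(\theta)=\theta\cdot S-\tfrac12\theta^\top G\theta,\quad W=\sum_t\big(\hat y_ty_t-\tfrac12\hat y_t^2\big).
$$
We have $G_{jj}\le1$ for all $j$. The regret equals $2(Q^*-W)$, where $Q^*=\max_{\|\theta\|_1\le r}Q(\theta)$. We also use
$$
h_\lambda(s)=\sup_{v\in\mathbb R}e^{sv-v^2/2-\lambda|v|}=e^{(|s|-\lambda)_+^2/2}.
$$
Direct integration gives
$$
\mathbb E\,h_\lambda(Z)=c(\lambda),\qquad \mathbb E\big[(|Z|-\lambda)_+h_\lambda(Z)\big]=\frac{2\varphi(\lambda)}{\lambda^2}=-c'(\lambda).\tag{2}
$$

### 2.1. Upper bound

For $\lambda,b>0$, let
$$
B(\lambda,b)=1+\frac{e^{b^2/2-\lambda b}}{b^2}+\sqrt{\frac2\pi}\,e^{-\lambda b}\Big(\frac1\lambda-\frac1b\Big).
$$

**Theorem 1 (Upper bound).** *For all $d,T\ge1$ and $U,X,Y>0$,*
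$$
R\le2dY^2\inf_{\lambda,b>0}\{2\kappa\lambda+\ln B(\lambda,b)\}\le\tfrac54\,dY^2\Phi(\kappa),\tag{3}
$$
$$
R\le2UXY\sqrt{2T\ln(1+1/\kappa)}+\frac{UXY\sqrt T}{2\ln(1+1/\kappa)},\tag{4}
$$
$$
R\le2dY^2\big[1+\ln\big(1+\sqrt{8/\pi}\,\kappa\big)\big].\tag{5}
$$
*If $r\ge1$, then also*
$$
R\le Y^2\big[(d-1)\ln(1+4dr^2)+\ln(1+16T)+2\ln(2+\log_2r)+1\big].\tag{6}
$$

For $\kappa\le1$, bound (4) replaces the constant $26$ of [1] by $3.7$. Bound (5) replaces the constant $32$ by $2$. At $\kappa=1$, the choice $\lambda=0.45$, $b=2$ gives $R\le3.48\,dY^2$, against about $43\,dY^2$ in [1], while $\Phi(1)\approx3.13$.

**Corollary 1.** *In regimes (i) and (iii), $\limsup R/R^*\le1$.*

**Proof (of Theorem 1).** Let $\nu$ be a measure on $\mathbb R$, of finite mass $B$, such that
$$
\Lambda(s):=\ln\int e^{sv-v^2/2}\,\nu(dv)\ \ge\ \ln h_\lambda(s)\qquad\text{for all }s.\tag{7}
$$
The aggregating algorithm (T1) with prior $(\nu/B)^{\otimes d}$ guarantees
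$$
W\ge\ln\int e^{Q}\,d\nu^{\otimes d}-d\ln B .
$$

Fix $\theta\in\mathbb R^d$. The function $\Lambda$ is smooth, convex and superlinear, so there are $s_j$ with $\Lambda'(s_j)=\theta_j$. The probability measure $q_j(dv)=e^{s_jv-v^2/2-\Lambda(s_j)}\nu(dv)$ has mean $\theta_j$. By (7),
$$
\tfrac12\operatorname{Var}(q_j)+\int\ln\frac{dq_j}{d\nu}\,dq_j=s_j\theta_j-\tfrac12\theta_j^2-\Lambda(s_j)\le\lambda|\theta_j|.
$$
Under $q=\bigotimes_jq_j$, the mean of $Q$ is $Q(\theta)-\frac12\sum_jG_{jj}\operatorname{Var}(q_j)$. Jensen's inequality and $G_{jj}\le1$ therefore give $\ln\int e^Qd\nu^{\otimes d}\ge Q(\theta)-\lambda\|\theta\|_1$. Hence
$$
R\le2\lambda r+2d\ln B.
$$

By Lemma 1, condition (7) can be met with $B=B(\lambda,b)$, and also with $B=1+\sqrt{2/\pi}/\lambda$.

- The first choice gives the first inequality of (3). The second inequality follows from Lemma 2.
- For (4), take $b=\lambda=\sqrt{2\ln(1+1/\kappa)}$. Then $\ln B\le e^{-\lambda^2/2}/\lambda^2\le\kappa/\lambda^2$.
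- For (5), use the second choice with $\lambda=1/(2\kappa)$.

For (6), apply (T1) to the uniform mixture of the priors $N(0,a^2I)$ with $a\in\{1,2,4,\dots,2^{\lceil\log_2r\rceil}\}$. Let $\theta$ attain $Q^*$, and let $a$ be the smallest of these values with $a\ge\|\theta\|_2$. Gaussian integration gives
$$
\ln\int e^Q\,dN(0,a^2I)=\max_v\Big\{Q(v)-\frac{\|v\|_2^2}{2a^2}\Big\}-\frac12\ln\det(I+a^2G).
$$
The regret is thus at most $1+2\ln(2+\log_2r)+\ln\det(I+a^2G)$.

Since $a\le2r$ and $\operatorname{tr}G\le d$, every eigenvalue of $a^2G$ is at most $4dr^2$. It remains to show that the smallest is at most $16T$. This is clear if $a=1$. Otherwise $a<2\|\theta\|_2$. The loss of $\theta$ is at most that of $0$, hence at most $T$, so the triangle inequality gives $\theta^\top G\theta\le4T$. Therefore $a^2\theta^\top G\theta/\|\theta\|_2^2\le16T$. ∎

**Proof (of Corollary 1).** We may pass to subsequences. In regime (i) with $r\ge1$, we have $\ln(1+1/\kappa)\sim L\to\infty$, and (4) applies. If $r<1$, then $L=\ln d$, and (T2) applies.

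In regime (iii), if $d\to\infty$ or $\kappa\le\sqrt T$, then $R^*\sim2dY^2\ln\kappa$, and (5) applies. If $d$ is constant and $\kappa>\sqrt T$, use (6). ∎

### 2.2. Lower bound

**Theorem 2 (Lower bound).** *In each of the three regimes, $\liminf R/R^*\ge1$. In regimes (i) and (ii), this holds even for forecasters that know all the inputs in advance.*

Together with (3) and Corollary 1, this proves (1). The proof is in Appendix A.1. Regime (i) uses a block version of the random-sign argument for expert advice [13]. Regime (ii) uses a Shtarkov-type inequality for the square loss and a change of measure. In regime (iii), the environment spends one coordinate on recentring the predictions, which lets it refine the other $d-1$ coordinates across many scales.

## 3. The transition when the Gram matrix is known

Let $R_{\rm Gram}\le R$ be the minimax regret of forecasters that receive $\sum_{t\le T}x_tx_t^\top$ before the first round. The inputs themselves are still revealed one at a time.

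**Theorem 3.** *In regime (ii), $R_{\rm Gram}/(dY^2)\to\Phi(\kappa_0)$.*

The upper bound comes from a potential in which the unknown future is replaced by a Gaussian vector. Gaussian approximations of the value of a game were used for linear losses in [14]. The following proposition is proved in Appendix A.2.

**Proposition 1.** *Let $\lambda,\delta,\alpha>0$ and $z\in\mathbb R^d$, and put*
$$
\operatorname{pen}(\theta)=\lambda\sqrt{1+\delta}\,\|\theta-z\|_1+\tfrac\alpha2\|\theta-z\|_2^2 .
$$
*There is a forecaster that knows $G$ and guarantees, for all $\theta\in\mathbb R^d$,*
$$
Q(\theta)-W\le\operatorname{pen}(\theta)+d\ln c(\lambda)+C\Big(\frac1\alpha+\frac1\delta\Big)^{3/2}\frac{d^{3/2}}{\sqrt T},
$$
*where $C$ is an absolute constant.*

**Proof (of Theorem 3).** The lower bound is contained in Theorem 2. For the upper bound, fix $M\ge1$ and take $\delta=1/M$ and $\alpha=1/M^2$. Use (T1) with uniform weights to aggregate the forecasters of Proposition 1 over all $z\in M\mathbb Z^d$ with $\|z\|_1\le r$. Their number is at most
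$$
\sum_{k\in\mathbb Z^d}e^{\sqrt M(r/M-\|k\|_1)}=e^{r/\sqrt M}\coth(\sqrt M/2)^d .
$$
Given $\|\theta\|_1\le r$, round each coordinate toward zero to obtain such a $z$. Then $\|\theta-z\|_1\le r$ and $\|\theta-z\|_2^2\le Mr$. Since $d=o(T)$,
$$
\limsup\frac{R_{\rm Gram}}{2d}\le2\kappa_0\lambda\sqrt{1+1/M}+\ln c(\lambda)+\frac{\kappa_0}M+\frac{2\kappa_0}{\sqrt M}+\ln\coth\frac{\sqrt M}2 .
$$
Let $M\to\infty$ and minimize over $\lambda$. ∎

## 4. Extension to an unknown radius, and an open question

When $r\to\infty$, the asymptotic upper bounds do not require knowledge of $U$. Use (T1) to aggregate the forecasters tuned for $r_k=e^{\sqrt k}$, $k\ge1$, with weights $1/(k(k+1))$. The first $r_k\ge r$ satisfies $r_k/r\to1$. The aggregation costs $O(Y^2\ln\ln r)$, which is $o(R^*)$ in each regime.

It remains open whether $R\sim dY^2\Phi(\kappa)$ in regime (ii). By Theorem 3, this is the same as asking whether advance knowledge of the Gram matrix is worth only $o(dY^2)$.

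## Appendix A. Proofs

### A.1. Proof of Theorem 2

A *sign* means a uniform random variable on $\{-1,1\}$. In regimes (i) and (ii), let all the $y_t$ and $\sqrt T x_{tj}$ be independent signs. The variables $\zeta_{tj}=\sqrt T\,y_tx_{tj}$ are then independent signs, and
$$
S_j=\frac1{\sqrt T}\sum_t\zeta_{tj},\qquad G_{ij}=\frac1T\sum_t\zeta_{ti}\zeta_{tj}.
$$
Since $\cosh(v)e^{-v^2/2}\le1$, every forecaster satisfies $\mathbb Ee^W\le1$, even one that knows all the inputs. If its worst-case regret is $\rho$, then $Q^*\le W+\rho/2$, and so
$$
\rho\ge2\ln\mathbb Ee^{Q^*}\ge2\,\mathbb EQ^*.\tag{8}
$$

**Regime (i).** Take $k=\lceil r\rceil$ disjoint groups of $n=\lfloor d/k\rfloor$ coordinates. Then $\ln n\sim L\to\infty$ and $\ln n=o(T)$. Let $J_i$ be the first index maximizing $S_j$ in group $i$, and let $m=\mathbb ES_{J_1}$.

We have $m\sim\sqrt{2L}$. Indeed, $m\le\sqrt{2\ln n}$ by the sub-Gaussian maximal inequality. For fixed $\eta\in(0,1)$, (T3) gives $n\,\mathbb P(S_1\ge(1-\eta)\sqrt{2\ln n})\to\infty$. So the maximum exceeds this level with probability tending to one. Its negative part has mean at most $\mathbb E|S_1|\le1$.

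Choose $\theta=(r/k)\sum_ie_{J_i}$, so that $\mathbb E\,\theta\cdot S=rm$. For fixed $t$, the variables $\zeta_{tJ_i}$ are independent. By symmetry between rounds, each has mean $m/\sqrt T$. Thus $\mathbb E\,\theta^\top G\theta\le r^2/k+r^2m^2/T$, and (8) gives
$$
\rho\ge2rm-r-\frac{r^2m^2}T=(2-o(1))\,r\sqrt{2L}.
$$
The last step uses $m\to\infty$ and $rm/T\to0$, both of which hold in regime (i).

**Regime (ii).** Fix $\kappa'\in(0,\kappa_0)$ and let $\lambda$ attain the minimum defining $\Phi(\kappa')$. Then $-c'(\lambda)/c(\lambda)=2\kappa'$. Put $c_T=\mathbb Eh_\lambda(S_1)$, and let $\tilde{\mathbb P}$ have density $\prod_j(h_\lambda(S_j)/c_T)$ with respect to the law of $\zeta$. Under $\tilde{\mathbb P}$, the columns of $\zeta$ are i.i.d., and each has exchangeable entries. By Jensen's inequality,
$$
\ln\mathbb Ee^{Q^*}\ge\tilde{\mathbb E}Q^*-d\,\tilde{\mathbb E}\ln h_\lambda(S_1)+d\ln c_T.\tag{9}
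$$

We have $\mathbb P(|S_1|>s)\le2e^{-s^2/2}$ and $h_\lambda(s)=O(e^{s^2/2-\lambda|s|})$. Hence $(1+|S_1|)^ph_\lambda(S_1)$ is uniformly integrable in $T$, for every $p$. By the central limit theorem, $c_T\to c(\lambda)$, and each $\tilde{\mathbb P}$-moment of $S_1$ stays bounded.

Set $\theta_j=\operatorname{sgn}(S_j)(|S_j|-\lambda)_+$. The same argument and (2) give $\tilde{\mathbb E}|\theta_1|\to2\kappa'$. Since $r/d\to2\kappa_0>2\kappa'$, Chebyshev's inequality shows that the event $E=\{\|\theta\|_1\le r\}$ has $\tilde{\mathbb P}$-probability tending to one.

Because $Q^*\ge0$, we always have $Q^*\ge Q(\theta)-(\theta\cdot S)\mathbf 1_{E^c}$. The subtracted term has mean $o(d)$ by the Cauchy–Schwarz inequality.

Exchangeability gives $\tilde{\mathbb E}[\theta_j\zeta_{tj}]=\tilde{\mathbb E}[\theta_1S_1]/\sqrt T$. By independence of the columns,
$$
\tilde{\mathbb E}\sum_{i\ne j}\theta_iG_{ij}\theta_j=\frac{d(d-1)}T\big(\tilde{\mathbb E}[\theta_1S_1]\big)^2=o(d).
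$$
Finally, $G_{jj}=1$ and $\theta_jS_j-\theta_j^2/2=\ln h_\lambda(S_j)+\lambda|\theta_j|$. Substituting in (9) and (8),
$$
\rho\ge2d\big(2\kappa'\lambda+\ln c(\lambda)\big)-o(d)=d\,\Phi(\kappa')-o(d).
$$
The function $\Phi$ is positive and concave on $(0,\infty)$, hence continuous. Let $\kappa'\uparrow\kappa_0$.

**Regime (iii).** Passing to subsequences, assume that $d$ is constant or tends to infinity. We construct a random admissible sequence and a comparator $\theta$, and bound the expected regret from below.

Let $p=d-1$ and $n=\lfloor T/d\rfloor$. Then $n\ge T/(2d)$, $pn\ge T/4$ and $\ln\kappa=o(n)$. There are phases $0,1,\dots,p$, each of $n$ rounds. Each phase uses fresh signs $\varepsilon_t$ and its own objects $\xi_t,m_t,z_t$ from Lemma 3. Leftover rounds have $x_t=0$ and $y_t=0$, and contribute nonnegative regret.

*Phase 0.* Fix $\eta\in(0,1)$ and put $\gamma=\sqrt n\min\{T^{-1/2},2\eta/r\}$. Apply Lemma 3 with $A_0=\gamma r/8$. This is allowed because $\frac14\min\{\kappa,\eta\sqrt n\}\le A_0\le\sqrt n$. Set
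$$
w_t=\frac{3r}8+\frac{(1-\eta)m_t}\gamma\in\Big[\frac r4,\frac r2\Big],\qquad x_t=\gamma\xi_te_d,\qquad y_t=\gamma\xi_tw_{t-1}+(1-\eta)\varepsilon_t,
$$
and $\theta_d=w_n$. The choice of $\gamma$ ensures $\|x_t\|_\infty\le T^{-1/2}$ and $|y_t|\le1$.

In each round, the forecaster's expected loss is at least $(1-\eta)^2$. The comparator's loss is $(1-\eta)^2(\varepsilon_t-z_t)^2$. So this phase contributes at least $(1-\eta)^2(2-o(1))\ln A_0$.

*Phases $1,\dots,p$.* Let $o_1,\dots,o_p$ be an orthonormal basis of $\mathbb R^p$ with $\|o_i\|_\infty\le\sqrt{2/p}$, such as the discrete cosine basis. In phase $i$, apply Lemma 3 with $A=\kappa/3$, call the process $m^{(i)}$, and set
$$
x_t=\Big(\frac{\xi_t}3\,o_i,\ -\frac{\xi_tm^{(i)}_{t-1}}{\theta_d}\Big),\qquad y_t=\varepsilon_t .
$$
The input $x_t$ depends only on past signs. Its first $p$ entries are bounded by $\frac13\sqrt{2/(pn)}\le T^{-1/2}$. Its last entry is bounded by $2/(3d\sqrt n)\le T^{-1/2}$.

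Let $(\theta_1,\dots,\theta_p)=3\sum_im_n^{(i)}o_i$. This vector has Euclidean norm at most $\kappa\sqrt p$, hence $\ell^1$-norm at most $\kappa p\le r/2$. So $\|\theta\|_1\le r$. In phase $i$ we have $\theta\cdot x_t=z_t$, so the phase contributes at least $(2-o(1))\ln\kappa$.

Altogether,
$$
R\ge(2-o(1))\big[(d-1)\ln\kappa+(1-\eta)^2\ln A_0\big].
$$
If $d\to\infty$, the first term alone is $(1-o(1))R^*$. If $d$ is constant, then $\ln A_0\ge\ln\min\{\kappa,\sqrt T\}-O(1)$, and we let $\eta\to0$. ∎

### A.2. Proof of Proposition 1

Put $\Gamma=G+\delta I$ and $K_t=\Gamma-\sum_{i\le t}x_ix_i^\top$, so that $\delta I\preceq K_t\preceq\Gamma$. With $V_t\sim N(0,K_t)$, define the convex functions
$$
\Psi(s)=\sup_\theta\big\{\theta\cdot s-\tfrac12\theta^\top\Gamma\theta-\operatorname{pen}(\theta)\big\},\qquad \Psi_t(s)=\ln\mathbb Ee^{\Psi(s+V_t)}.
$$
Let $s_t=\sum_{i\le t}y_ix_i$. In round $t$, the forecaster forms $f(y)=\Psi_t(s_{t-1}+yx_t)$ and predicts $\hat y_t=f'(0)$.

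**Step 1: the endpoints.** Since $K_T=\delta I$, we have $\Psi_T(S)\ge Q(\theta)-\operatorname{pen}(\theta)$ for every $\theta$.

Let $\Psi^0$ be the function $\Psi$ for $z=0$. Then $\Psi(s)=z\cdot s-\frac12z^\top\Gamma z+\Psi^0(s-\Gamma z)$. A Gaussian change of mean shows that $\Psi_0(0)$ does not depend on $z$. Drop the quadratic penalty and apply Lemma 4 to $\Gamma/(1+\delta)$. This gives $\Psi_0(0)\le d\ln c(\lambda)$.

**Step 2: smoothness.** Write $K=K_t$. The substitution $s+V_t=Kw$ gives
$$
\Psi_t(s)=\text{const}-\tfrac12s^\top K^{-1}s+\ln\int e^{w\cdot s-H(w)}\,dw,\qquad H(w)=\tfrac12w^\top Kw-\Psi(Kw).
$$
By convex duality, $\Psi(v)-\frac12v^\top(\Gamma+\alpha I)^{-1}v$ is concave. Moreover,
$$
K-K(\Gamma+\alpha I)^{-1}K\ \succeq\ K-K(K+\alpha I)^{-1}K\ \succeq\ \beta I,\qquad \frac1\beta=\frac1\alpha+\frac1\delta .
$$
So $H$ is $\beta$-strongly convex. Now $f'''(y)$ is the third central moment of $w\cdot x_t$ under an exponential tilt of $e^{-H}$. Since $\|x_t\|_2^2\le d/T$, (T4) gives
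$$
|f'''(y)|\le\omega:=C\Big(\frac d{\beta T}\Big)^{3/2}\qquad\text{for all }y .
$$

**Step 3: one round.** Let $a=f''(0)\ge0$. Since $|y_t|\le1$,
$$
\Psi_t(s_t)=f(y_t)\le f(0)+\hat y_ty_t+\frac a2+\frac\omega6 .
$$
Let $g$ be the even convex function with $g(0)=0$ and $g''(y)=(a-\omega|y|)_+$. Then $f(y)\ge f(0)+\hat y_ty+g(y)$ for all real $y$. Since $K_{t-1}=K_t+x_tx_t^\top$,
$$
\Psi_{t-1}(s_{t-1})=\ln\mathbb Ee^{f(Z)}\ge f(0)+\tfrac12\hat y_t^2+\ln\mathbb Ee^{g(Z+\hat y_t)} .
$$
The function $v\mapsto\mathbb Eg(Z+v)$ is even and convex. With Jensen's inequality, this shows that the last term is at least $\mathbb Eg(Z)\ge a/2-\omega\,\mathbb E|Z|^3/6$. As $\mathbb E|Z|^3<2$,
$$
\Psi_t(s_t)-\Psi_{t-1}(s_{t-1})\le\hat y_ty_t-\tfrac12\hat y_t^2+\frac\omega2 .
$$
Sum over $t$ and use Step 1. ∎

## Appendix B. Lemmas

**Lemma 1 (The prior).** *For all $\lambda,b>0$, condition (7) holds for a measure of mass $B(\lambda,b)$. It also holds for a measure of mass $1+\sqrt{2/\pi}/\lambda$.*

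**Proof.** Let $A=(1-2b\varphi(b))/(2b^2)>0$ and
$$
\nu=\delta_0+Ae^{b^2/2-\lambda b}(\delta_b+\delta_{-b})+\frac{e^{-\lambda|v|}}{\sqrt{2\pi}}\mathbf 1_{\{|v|>b\}}\,dv .
$$
Its mass is $B(\lambda,b)$. The atom at $0$ gives (7) for $|s|\le\lambda$. By symmetry it remains to treat $s=\lambda+u$ with $u\ge0$. There,
$$
e^{\Lambda(s)}\ge1+Ae^{bu}+\int_b^\infty e^{uv}\varphi(v)\,dv,\qquad h_\lambda(s)=\int_{\mathbb R}e^{uv}\varphi(v)\,dv .
$$
For $|v|\le b$, the power series of $\cosh$ gives $\cosh(uv)-1\le(v/b)^2e^{bu}/2$. Also $\int_{-b}^bv^2\varphi(v)\,dv\le1-2b\varphi(b)$. Therefore
$$
\int_{-\infty}^be^{uv}\varphi(v)\,dv\le1+\int_{-b}^b(\cosh(uv)-1)\varphi(v)\,dv\le1+Ae^{bu},
$$
which proves (7). For the second measure, take $b=0$ and $A=0$, and use $\int_{-\infty}^0e^{uv}\varphi(v)\,dv\le1$. ∎

**Lemma 2 (Comparison with the profile).** *For every $\mu>0$ there is $b>0$ with $B(5\mu/4,b)\le c(\mu)^{5/4}$.*

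**Proof.** Take $b=(\mu+\sqrt{\mu^2+8})/2$ and $w=\mu b$. Then $b^2=w+2$ and $\mu^2=w^2/(w+2)$. By (T5), $\mathbb P(Z>\mu)\le2\varphi(\mu)/(\mu+b)$, and hence
$$
c(\mu)-1\ge\frac{2\varphi(\mu)}{\mu(1+w)} .
$$
Put $\tau=2/(w+2)$. Substituting in the definition of $B$ gives
$$
\frac{B(5\mu/4,b)-1}{c(\mu)-1}\le P(w)+\frac45\,(2-\tau)e^{\tau-1}\Big(1-\frac w8\Big)e^{-3w/4}\le P(w)+\frac45e^{-7w/8},
$$
where
$$
P(w)=\Big[\sqrt{\pi w/2}\;e^{-w/4}\Big]\Big[\sqrt{1-\tau}\,(1-\tau/2)\,e^{\tau}\Big].
$$
The second bracket equals $1$ at $\tau=0$ and decreases in $\tau$, as its logarithmic derivative shows. The first bracket increases up to its maximum at $w=2$. So $P$ increases on $[0,2]$, and $P\le\sqrt{\pi/e}$ everywhere. Evaluation at the endpoints gives the following upper bounds.

| $w\in$ | $[0,0.4]$ | $[0.4,0.8]$ | $[0.8,1.3]$ | $[1.3,2]$ | $[2,\infty)$ |
|---|---|---|---|---|---|
| $P(w)$ | 0.40 | 0.65 | 0.83 | 0.95 | 1.08 |
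| $\frac45e^{-7w/8}$ | 0.80 | 0.57 | 0.40 | 0.26 | 0.14 |

Each column sums to less than $5/4$. Thus $B\le1+\frac54(c(\mu)-1)\le c(\mu)^{5/4}$. ∎

**Lemma 3 (A one-dimensional environment).** *Let $n,A\to\infty$ with $\ln A=o(n)$, and let $\varepsilon_1,\dots,\varepsilon_n$ be independent signs. There are numbers $\xi_t\in[0,n^{-1/2}]$ and an adapted process $(m_t)_{0\le t\le n}$ with $|m_t|\le A$ such that the variables $z_t=\xi_t(m_n-m_{t-1})$ satisfy*
$$
\mathbb E\sum_{t=1}^n(2\varepsilon_tz_t-z_t^2)\ge(2-o(1))\ln A .
$$

**Proof.** Fix $\delta\in(0,1/2)$ and put
$$
q=\frac{2(1-\delta)\ln A}n,\qquad C_t=\delta^2A^2(1-q)^{t-1},\qquad \sigma_t=\sqrt{qC_t},\qquad \xi_t=\sqrt{q/C_t}.
$$
Since $q\to0$, eventually $C_n\ge\delta^2A^{2\delta-o(1)}\ge nq$. Hence $\xi_t\le n^{-1/2}$. Note also that $\sum_{s\ge t}\sigma_s^2\le C_t$.

Let $m_t$ be the martingale $\sum_{s\le t}\sigma_s\varepsilon_s$, stopped when its absolute value first exceeds $A/2$. As $\sigma_t\le A/2$, we have $|m_t|\le A$. Let $p_t$ be the probability that it has not stopped before round $t$. Kolmogorov's inequality gives $p_t\ge1-4\delta^2$. Orthogonality of the increments gives
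$$
\mathbb E\,\varepsilon_tz_t=\xi_t\sigma_tp_t=qp_t,\qquad \mathbb Ez_t^2=\xi_t^2\sum_{s\ge t}\sigma_s^2p_s\le qp_t .
$$
The sum is therefore at least $2(1-\delta)(1-4\delta^2)\ln A$. Let $\delta\to0$ sufficiently slowly. ∎

**Lemma 4 (A Gaussian inequality).** *Let $\Gamma\succeq0$ be a $d\times d$ matrix with $\Gamma_{jj}\le1$ for all $j$, and let $V\sim N(0,\Gamma)$. Then*
$$
\mathbb E\exp\sup_\theta\big\{\theta\cdot V-\tfrac12\theta^\top\Gamma\theta-\lambda\|\theta\|_1\big\}\le c(\lambda)^d .
$$

**Proof.** We begin in dimension one. Let $F=e^{-H}$ be integrable, with $H$ convex and $H(s)-s^2/2$ concave. Then $H$ is continuously differentiable. Put $\tilde F(s)=\sup_vF(v)e^{-\lambda|s-v|}$. We claim that
$$
\int\tilde F\le c(\lambda)\int F.\tag{10}
$$

We have $\tilde F=F$ wherever $|H'|\le\lambda$. If $H'$ exceeds $\lambda$ somewhere, integrability gives a point $b$ with $H'(b)=\lambda$. Then $\tilde F(b+s)=F(b)e^{-\lambda s}$ for $s\ge0$, while $F(b+s)\ge F(b)e^{-\lambda s-s^2/2}$ for all real $s$. In particular, $\int F\ge F(b)/\varphi(\lambda)$. Therefore
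$$
\int_b^\infty(\tilde F-F)\le F(b)\int_0^\infty e^{-\lambda s}(1-e^{-s^2/2})\,ds=\frac{F(b)}{\varphi(\lambda)}\cdot\frac{c(\lambda)-1}2\le\frac{c(\lambda)-1}2\int F .
$$
The region where $H'<-\lambda$ is treated in the same way. This proves (10).

Now write $\Gamma_{ij}=a_i\cdot a_j$ with $a_j\in\mathbb R^d$ and $\|a_j\|_2\le1$. Define
$$
F_j(y)=(2\pi)^{-d/2}\sup_{\theta_1,\dots,\theta_j}\exp\Big(-\tfrac12\Big\|y-\sum_{i\le j}\theta_ia_i\Big\|_2^2-\lambda\sum_{i\le j}|\theta_i|\Big).
$$
The expectation in the lemma equals $\int F_d$, and $\int F_0=1$.

The function $-\ln F_{j-1}$ is convex, being a partial minimum of a convex function. After subtracting $\|y\|_2^2/2$ it is concave, being an infimum of affine functions.

If $a_j=0$, then $F_j=F_{j-1}$. Otherwise, parametrize each line parallel to $a_j$ by arclength. Since $\|a_j\|_2\le1$, we have $F_j\le\tilde F_{j-1}$ on that line. By (10) and Fubini's theorem, $\int F_j\le c(\lambda)\int F_{j-1}$. Induction on $j$ finishes the proof. ∎

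## Appendix C. Additional tools

We use the following published results.

**(T1) Aggregating algorithm [4].** Let $|y_t|\le1$, and let $\Pi$ be a probability measure on a family of experts with real predictions. Some forecaster has cumulative square loss at most $-2\ln\int e^{-\mathrm{Loss}(e)/2}\,\Pi(de)$. (Predictions outside $[-1,1]$ are clipped, which only lowers their loss.) In our notation, $W\ge\ln\int e^{W(e)}\,\Pi(de)$.

**(T2) The $\mathrm{EG}^\pm$ bound [15, Theorem 5.11].** $R\le2UXY\sqrt{2T\ln(2d)}+2U^2X^2\ln(2d)$.

**(T3) Moderate deviations [16, Theorem 3.7.1].** If $a\to\infty$ and $a=o(\sqrt T)$, then a sum of $T$ independent signs exceeds $a\sqrt T$ with probability $\exp(-(1+o(1))a^2/2)$.

**(T4) Strong log-concavity [17].** If $w$ has density proportional to $e^{-H}$ and $H$ is $\beta$-strongly convex, then $x\cdot(w-\mathbb Ew)$ is sub-Gaussian with variance factor $\|x\|_2^2/\beta$. In particular, its third absolute moment is at most $C\|x\|_2^3\beta^{-3/2}$.

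**(T5) Sampford's inequality [18].** For $\mu>0$, $\mathbb P(Z>\mu)<4\varphi(\mu)/(3\mu+\sqrt{\mu^2+8})$.
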